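\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal{X}}
\newcommand{\wm}{\widetilde{m}}
\newcommand{\wla}{\widetilde{\lambda}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spa}{span}

\title{A Short Proof of the Convergence Theorem\\ for Spectral Two-level Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-level iterative method alternates smoothing steps with a correction
computed on a coarse space. Ciaramella and Vanzan determined its asymptotic
convergence factor in a Hilbert space. They assume that the problem operator and
the smoother are self-adjoint with a common orthonormal eigenbasis, that the
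coarse space lies in the span of finitely many dominant eigenvectors, and that
the two-level operator is nilpotent on this span. For one smoothing step, the
factor is then the modulus of the next eigenvalue of the smoother. Their proof
computes and factorizes the powers of an infinite matrix.

Here the theorem is derived from two one-line identities for a projection that
commutes with the smoother. The proof covers any number of smoothing steps, needs
no symmetry or eigenvector assumption on the problem operator, and bounds the
powers of the two-level operator from both sides. The same projection gives the
companion results on perturbed one-dimensional coarse spaces for matrices, and on
two subdomains with a common orthonormal eigenbasis. One clause in each of these
two results is false as printed, and is proved in corrected form.
\end{abstract}

\section{Introduction}
Let $Au=f$ be a well-posed linear problem, and let $G$ be the iteration operator
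of a one-level method for its solution. A two-level method combines this smoother
with a correction on a finite-dimensional coarse space $V_c$. One cycle
multiplies the error by an operator $T$, and the asymptotic speed of the method
is $\rho(T)=\lim_n\|T^n\|^{1/n}$. It is natural to build $V_c$ from the
eigenvectors that $G$ damps most slowly, and to ask how $\rho(T)$ depends on the
remaining eigenvalues.

The work on this question can be divided into two groups. The first concerns
norms of $T$ and the transfer operators that minimize them; see, e.g., \cite{XZ}
for symmetric positive definite matrices and \cite{KSW,NR} for nonsymmetric ones.
The second concerns eigenvalues; see, e.g., \cite{CDG,CGG} for preconditioners
whose coarse space is spanned by eigenvectors, \cite{Ali} for transfer operators
built from left and right eigenvectors, and \cite{Notay} for general two-grid
methods. All these references deal with matrices.

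In their study of substructured domain decomposition methods, Ciaramella and
Vanzan \cite{CV} work in a Hilbert space, and they do not require $V_c$ to be
invariant under $G$.\footnote{Theorem numbers and corrections refer to the arXiv
version of \cite{CV} with the title given in the references. We have not compared
the statements with those of the later journal article \cite{CVjournal}.} Their
main convergence result is \cite[Theorem 4.3]{CV}. Suppose that $A$ and $G$ are
self-adjoint with a common orthonormal eigenbasis, that $V_c$ lies in the span
$W$ of the $\wm$ dominant eigenvectors of $G$, and that $T$ is nilpotent on $W$.
Then, for one smoothing step, $\rho(T)=|\lambda_{\wm+1}|$, where
$\lambda_{\wm+1}$ is the next eigenvalue of $G$. The proof represents $T$ by an
infinite block triangular matrix, and most of the work goes into the off-diagonal
block of its powers.

We show that this block need not be computed. Let $Q$ be the orthogonal
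projection with kernel $W$. The coarse correction changes the error only by an
element of $W$, so $QT=GQ$. Nilpotency on $W$ means that $T^q=T^qQ$ for some $q$.
Hence
\[
QT^n=G^nQ\qquad\text{and}\qquad T^{n+q}=T^q\,G^nQ .
\]
Since $\|G^nQ\|=|\lambda_{\wm+1}|^n$, the first identity bounds $\rho(T)$ from
below and the second bounds it from above.

The first identity is a coordinate-free form of the triangular structure found in
\cite{CV,CVopt}. Comparing two operators through such a pair of identities is a
familiar device in symbolic dynamics, where it is called shift equivalence
\cite{Williams}. Our contribution is the observation that this device replaces
the infinite-matrix calculation. No result of the cited papers is used in the
proofs.

For completeness, we also derive the companion results of \cite{CV}. In the
perturbation theorem \cite[Theorem 4.6]{CV}, a trace and a sign argument replace
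the explicit matrix and the study of a derivative. In the two-subdomain theorem
\cite[Theorem 4.8]{CV}, one operator identity replaces the calculation by cases
on pairs of modes. Two clauses of these results cannot be proved as printed: the
exceptional set in point (F) of the former is wrong, and for an odd number of
smoothing steps the formula in the latter gives $\|T\|$ rather than $\rho(T)$. We
give counterexamples and prove the corrected statements. The main theorem needs
no correction.

Section \ref{sec:method} defines the two-level method. Section \ref{sec:conv}
proves the projection identities and applies them, first to global and then to
local coarse functions. The main theorem is Theorem \ref{thm:main}, which depends
only on parts (a) and (b) of Lemma \ref{lem:proj}. Section \ref{sec:concl}
concludes.

\section{The two-level method}\label{sec:method}
Let $\X$ be a vector space over $\mathbb K=\mathbb R$ or $\mathbb C$, with an
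inner product $\langle\cdot,\cdot\rangle$ that is linear in the second argument.
Let $A,G:\X\to\X$ be linear, with $A$ bijective. In the substructured Schwarz
method, $\X$ is a space of interface functions and $A=I-G$, but this relation is
not assumed unless stated.

Given linearly independent $p_1,\dots,p_m\in\X$, set
$V_c:=\spa\{p_1,\dots,p_m\}$. The prolongation $P:\mathbb K^m\to\X$, the
restriction $R:\X\to\mathbb K^m$ and the coarse matrix are
\[
Pz:=\sum_{k=1}^m z_kp_k,\qquad
Rx:=\bigl(\langle p_k,x\rangle\bigr)_{k=1}^m,\qquad A_c:=RAP .
\]
As in \cite{CV}, the matrix $A_c$ is assumed invertible. This is automatic if
$AV_c\subseteq V_c$: in that case $A_cz=0$ says that $APz$ lies in $V_c$ and is
orthogonal to $V_c$, so $APz=0$ and $z=0$.

With $n_1$ pre-smoothing and $n_2$ post-smoothing steps, the two-level operator is
\begin{equation}\label{eq:T}
T:=G^{n_2}CG^{n_1},\qquad C:=I-PA_c^{-1}RA,\qquad \nu:=n_1+n_2\ge1 .
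\end{equation}
Notice that $CP=P-PA_c^{-1}A_c=0$.

Errors are measured in a norm $\|\cdot\|$ on $\X$, which need not come from
$\langle\cdot,\cdot\rangle$. The operator norm is denoted by the same symbol. As
in \cite{CV}, the operators $G$ and $T$ are taken to be bounded, so that
$\rho(T):=\lim_n\|T^n\|^{1/n}$ exists. For matrices, this is the largest modulus
of an eigenvalue.

\section{Convergence analysis}\label{sec:conv}
Section \ref{sec:proj} contains one algebraic lemma. The results of Sections
\ref{sec:global} and \ref{sec:local} follow from it by choosing a suitable
projection.

\subsection{Projection of the two-level operator}\label{sec:proj}

\begin{lemma}[Projection identities]\label{lem:proj}
Let $Q=Q^2$ be a linear operator on $\X$ that commutes with $G$ and whose kernel
$W$ contains $V_c$. Let $n\ge0$.
\begin{itemize}
\item[\rm(a)] It holds that $QT^n=G^{\nu n}Q$. In particular, $TW\subseteq W$.
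\item[\rm(b)] If $T^qW=\{0\}$, then $T^{n+q}=T^qG^{\nu n}Q$. If $V_c=W$, this
applies with $q=1$.
\item[\rm(c)] If $V_c=W$ and $RAQ=0$, then $T=G^\nu Q$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) From $QP=0$ we get $QC=Q$. Hence $QT=G^{n_2}QCG^{n_1}=G^\nu Q$, and we
iterate.

(b) The range of $I-Q$ is $W$, so $T^q=T^qQ$. By (a),
$T^{n+q}=T^qQT^n=T^qG^{\nu n}Q$. If $V_c=W$, then $CW=\{0\}$ because $CP=0$, and
$GW\subseteq W$ because $QG=GQ$. Thus $TW=\{0\}$.

(c) We have $C=CQ$ because $CW=\{0\}$, and $CQ=Q$ because $RAQ=0$.
\end{proof}

\subsection{Global coarse functions}\label{sec:global}
We use two hypotheses, both contained in those of \cite[Section 4.2]{CV}:
\begin{itemize}
\item[(H1)] $G\psi_k=\lambda_k\psi_k$ for linearly independent vectors
$\psi_1,\psi_2,\dots$, and $|\lambda_1|\ge|\lambda_2|\ge\cdots$.
\item[(H2)] $V_c\subseteq W:=\spa\{\psi_1,\dots,\psi_{\wm}\}$ for some integer
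$\wm<\dim\X$.
\end{itemize}

\begin{theorem}[Convergence in a Hilbert space]\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}, and let $(\X,\|\cdot\|)$ be a Hilbert space with
orthonormal basis $\{\psi_k\}$. Suppose that $T^qW=\{0\}$ for some $q\ge1$, which
holds with $q=1$ if $V_c=W$. Then, with $\mu:=|\lambda_{\wm+1}|^\nu$,
\begin{equation}\label{eq:bounds}
\mu^n\le\|T^n\|\le\|T^q\|\,\mu^{n-q}\qquad\text{for all } n>q .
\end{equation}
Consequently $\rho(T)=|\lambda_{\wm+1}|^\nu$, and $\rho(T)<1$ if
$|\lambda_{\wm+1}|<1$.
\end{theorem}

\begin{proof}
For $x=\sum_kc_k\psi_k$, set $Qx:=\sum_{k>\wm}c_k\psi_k$. This is a projection of
norm one with kernel $W$, and
\[
G^jQx=QG^jx=\sum_{k>\wm}\lambda_k^jc_k\psi_k\qquad (j\ge1).
\]
By Parseval's identity and (H1), $\|G^jQ\|=|\lambda_{\wm+1}|^j$, the norm being
attained at $\psi_{\wm+1}$. Parts (a) and (b) of Lemma \ref{lem:proj} now give
\[
\mu^n=\|QT^n\|\le\|T^n\|=\|T^qG^{\nu(n-q)}Q\|\le\|T^q\|\,\mu^{n-q}.
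\]
Take $n$-th roots and let $n\to\infty$.
\end{proof}

The case $n_1=1$, $n_2=0$ contains \cite[Theorem 4.3]{CV}. Indeed, the block
$\widetilde T_{\wm}$ that is assumed nilpotent there is the transposed matrix of
$T|_W$ in the basis $\psi_1,\dots,\psi_{\wm}$, and $0<|\lambda_k|<1$ is among the
hypotheses. As in that theorem, the inner product defining $R$ may differ from
the one in which the $\psi_k$ are orthonormal. We did not use the assumptions
that $A$ and $G$ are self-adjoint, that the $\psi_k$ are eigenvectors of $A$, or
that $\lambda_k\ne0$.

\begin{remark}
The proof in \cite{CV} represents $T$ by an infinite matrix
$\left[\begin{smallmatrix}\widetilde T_{\wm}&0\\X&\Lambda\end{smallmatrix}\right]$,
where $\Lambda=\operatorname{diag}(\lambda_{\wm+1},\lambda_{\wm+2},\dots)$. It
finds the off-diagonal block
$\sum_{j=1}^n\Lambda^{n-j}X\widetilde T_{\wm}^{j-1}$ of the $n$-th power by
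induction, and factorizes it using negative powers of $\Lambda$, which are
unbounded if $\lambda_k\to0$. It then transfers the norm to $\ell^2$ and estimates
the factors. The equality $T^q=T^qQ$ replaces these steps, since the entire effect
of $X$ is contained in the fixed factor $T^q$. One could also obtain $\rho(T)$ from
the spectrum of a block triangular operator and Gelfand's formula. The proof above
needs neither, and it also gives \eqref{eq:bounds}.
\end{remark}

\begin{remark}
In Theorem \ref{thm:main}, let $V_c=W$, let $A$ be bounded and diagonal in the
basis $\{\psi_k\}$, and let the two inner products agree. Then $RAQ=RQA=0$, and
Lemma \ref{lem:proj}(c) gives $T=G^\nu Q$ and $\|T\|=\rho(T)$. This is the
diagonal form of \cite[Theorem 4.4]{CV}. A matrix version of part (c), obtained
by block calculations with left and right eigenvectors, appears in the proof of
\cite[Theorem 3.3]{KSW}.
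\end{remark}

In finite dimension, neither orthogonality nor nilpotency is needed. Here the
argument of \cite[Theorem 4.5]{CV} and \cite[Lemma 1]{CVopt} is already short,
and we repeat it for later use; see also \cite{CGG} for the case $V_c=W$.

\begin{theorem}[Convergence in finite dimension]\label{thm:finite}
Assume {\rm(H1)} and {\rm(H2)}, and let $\{\psi_k\}$ be a basis of
$\X=\mathbb C^N$. Then $\rho(T)=\max\{\rho(T|_W),|\lambda_{\wm+1}|^\nu\}$. If
$V_c=W$, then $\rho(T)=|\lambda_{m+1}|^\nu$.
\end{theorem}

\begin{proof}
Define $Q$ by the same formula as before. By Lemma \ref{lem:proj}(a),
$T\psi_k-\lambda_k^\nu\psi_k\in W$ for all $k$. So the matrix of $T$ is block
triangular, with diagonal blocks $T|_W$ and
$\operatorname{diag}(\lambda_k^\nu)_{k>\wm}$. If $V_c=W$, then $T|_W=0$ by Lemma
\ref{lem:proj}(b).
\end{proof}

We next ask whether the coarse function $\psi_1$ can be improved by adding a
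multiple of $\psi_2$. The answer is \cite[Theorem 4.6]{CV}, whose labels we keep.
Points (A)--(E) also appear in \cite{CVopt}, and point (F) is stated in corrected
form.

\begin{theorem}[Perturbed coarse function]\label{thm:perturb}
Assume {\rm(H1)}, let $\{\psi_k\}$ be a basis of $\X=\mathbb C^N$ with $N\ge3$,
and let $n_1=1$, $n_2=0$. For $j=1,2$, suppose that $A\psi_j=\wla_j\psi_j$, that
$\langle\psi_j,\psi_j\rangle=1$, and that $\lambda_j$ and $\wla_j$ are real.
Suppose also that $\wla_1\wla_2>0$, $|\lambda_3|<|\lambda_2|$ and
$\gamma:=\langle\psi_1,\psi_2\rangle\in\mathbb R$. For $\eps\in\mathbb R$, take
the single coarse function $p:=\psi_1+\eps\psi_2$ and set
\[
w_1:=\wla_1(1+\eps\gamma),\qquad w_2:=\wla_2(\eps^2+\eps\gamma),\qquad
\lambda(\eps,\gamma):=\frac{\lambda_2w_1+\lambda_1w_2}{w_1+w_2}.
\]
Then $A_c=w_1+w_2$. Let $T(\eps)$ be the two-level operator, defined whenever
$A_c\ne0$.
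\begin{itemize}
\item[\rm(A)] $\rho(T(\eps))=\max\{|\lambda(\eps,\gamma)|,|\lambda_3|\}$. In
particular, $\rho(T(0))=|\lambda_2|$.
\item[\rm(B)] If $\gamma=0$ and $\lambda_1/\lambda_2>1$, then
$\min_\eps\rho(T(\eps))=\rho(T(0))$.
\item[\rm(C,\,E)] If $\lambda_1/\lambda_2<0$, then, whether or not $\gamma=0$,
some $\widetilde\eps\ne0$ satisfies
$\rho(T(\widetilde\eps))=|\lambda_3|=\min_\eps\rho(T(\eps))<\rho(T(0))$.
\item[\rm(D)] If $\gamma\ne0$ and $\lambda_1/\lambda_2>1$, then some
$\widetilde\eps\ne0$ satisfies $|\lambda(\widetilde\eps,\gamma)|<|\lambda_2|$,
and hence $\rho(T(\widetilde\eps))<\rho(T(0))$.
\item[\rm(F)] For fixed $\eps\ne0$, the rational function
$\gamma\mapsto\lambda(\eps,\gamma)$ has a pole at
$\gamma^*:=-\frac{\wla_1+\eps^2\wla_2}{\eps(\wla_1+\wla_2)}$ if and only if
$\lambda_1\ne\lambda_2$ and $\eps^2\ne1$. In that case
$|\lambda(\eps,\gamma)|>1$ for all $\gamma\ne\gamma^*$ near $\gamma^*$.
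\end{itemize}
\end{theorem}

\begin{proof}
We have $w_1=\langle p,A\psi_1\rangle$ and $w_2=\langle p,\eps A\psi_2\rangle$.
Therefore $A_c=w_1+w_2$ and $\langle p,AGp\rangle=\lambda_1w_1+\lambda_2w_2$.

Case (A). The plane $W=\spa\{\psi_1,\psi_2\}$ is invariant under $C$ and $G$, and
$Cp=0$. So $T|_W$ is singular, and its eigenvalues are zero and its trace. Since
$Tx=Gx-A_c^{-1}\langle p,AGx\rangle p$, this trace is
\[
\lambda_1+\lambda_2-\frac{\lambda_1w_1+\lambda_2w_2}{w_1+w_2}
=\lambda(\eps,\gamma).
\]
Now apply Theorem \ref{thm:finite} with $\wm=2$.

For the next three cases, put $\kappa:=\lambda_1/\lambda_2$. Where
$1+\eps\gamma\ne0$, set
\[
t:=\frac{w_2}{w_1}=\frac{\wla_2}{\wla_1}\,\frac{\eps^2+\eps\gamma}{1+\eps\gamma}.
\]
If $t>-1$, then $A_c\neq0$ and
$\lambda(\eps,\gamma)/\lambda_2=(1+\kappa t)/(1+t)$. By (A), it suffices to
examine this ratio.

Case (B). Here $t\ge0$ for all $\eps$, and $\kappa>1$, so the ratio is at least
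one.

Case (C,\,E). Let $\eps$ run from $0$ to infinity along a half-line on which
$\eps\gamma\ge0$. Then $t$ goes continuously from $0$ to $+\infty$. It therefore
takes the value $-1/\kappa>0$, at which the ratio vanishes.

Case (D). For small $\eps$ with $\eps\gamma<0$ we have $-1/\kappa<t<0$. Then
$0<1+\kappa t<1+t$, so the ratio lies in $(0,1)$.

Case (F). The denominator $w_1+w_2$ is affine in $\gamma$, with a simple zero at
$\gamma^*$. At that point the numerator equals
\[
(\lambda_2-\lambda_1)w_1
=(\lambda_2-\lambda_1)(1-\eps^2)\,\frac{\wla_1\wla_2}{\wla_1+\wla_2}.
\]
There is a pole exactly when this number is nonzero.
\end{proof}

The condition $\eps^2\ne1$ is missing from point (F) in \cite{CV}.

\begin{example}
Let $A=I-G$ and $1>\lambda_1>\lambda_2>0$, so that $\wla_1,\wla_2>0$. The only
value of $\eps^2$ excluded in \cite[Theorem 4.6(F)]{CV} is
$-\lambda_2\wla_1(\wla_1+\wla_2)/(\lambda_1\wla_2^2+\lambda_2\wla_1^2)$, which is
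negative. Hence a vertical asymptote is asserted for $\eps=1$. But then
$w_j=\wla_j(1+\gamma)$ for $j=1,2$, and $\lambda(1,\gamma)$ does not depend on
$\gamma$.
\end{example}

\subsection{Local coarse functions}\label{sec:local}
We turn to the two-subdomain setting of \cite[Section 4.3]{CV}. Let $\widehat\X$
be a Hilbert space with orthonormal basis $\{\psi_k\}_{k\ge1}$. Let $G_1,G_2$ be
bounded operators on $\widehat\X$ with $G_j\psi_k=\theta_j(k)\psi_k$. On
$\X:=\widehat\X\times\widehat\X$, define
\[
G(v_1,v_2):=(G_1v_2,G_2v_1),\qquad A:=I-G,\qquad
V_c:=\bigl(\spa\{\psi_1,\dots,\psi_{\widehat m}\}\bigr)^2 .
\]
As before, $A$ is assumed bijective. The restriction $R$ uses the product inner
product, and the norm is $\|(v_1,v_2)\|:=\max\{\|v_1\|,\|v_2\|\}$. Since
$AV_c\subseteq V_c$, the coarse matrix is invertible.

\begin{theorem}[Convergence for two subdomains]\label{thm:local}
In this setting, let $|\theta_1(k)|$ and $|\theta_2(k)|$ be non-increasing in
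$k$, and put $a_j:=|\theta_j(\widehat m+1)|$. Then $T$ vanishes on $V_c$, and
\[
\rho(T)=(a_1a_2)^{\nu/2},\qquad
\|T\|=\begin{cases}
(a_1a_2)^{\nu/2}&\text{if $\nu$ is even},\\
(a_1a_2)^{(\nu-1)/2}\max\{a_1,a_2\}&\text{if $\nu$ is odd}.
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $\widehat Q$ be the orthogonal projection on $\widehat\X$ with kernel
$\spa\{\psi_1,\dots,\psi_{\widehat m}\}$, and set
$Q(v_1,v_2):=(\widehat Qv_1,\widehat Qv_2)$. Then $Q$ has kernel $V_c$ and
commutes with $G$ and $A$. Its range is orthogonal to $V_c$, so $RAQ=RQA=0$. By
Lemma \ref{lem:proj}(c), $T=G^\nu Q$, which vanishes on $V_c$.

Put $D_r:=(G_1G_2)^r\widehat Q$ for $r\ge0$. Since $G_1$ and $G_2$ commute,
\[
G^{2r}Q(v_1,v_2)=(D_rv_1,D_rv_2),\qquad
G^{2r+1}Q(v_1,v_2)=(G_1D_rv_2,G_2D_rv_1).
\]
The operators $D_r$ and $G_jD_r$ are diagonal in $\{\psi_k\}$, with an entry of
largest modulus at $k=\widehat m+1$. Hence
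\[
\|G^{2r}Q\|=(a_1a_2)^r,\qquad \|G^{2r+1}Q\|=(a_1a_2)^r\max\{a_1,a_2\}.
\]
This gives $\|T\|$. It also gives
$\|T^{2n}\|=\|G^{2\nu n}Q\|=(a_1a_2)^{\nu n}$, and thus $\rho(T)$.
\end{proof}

In \cite[Theorem 4.8]{CV}, the expression found here for $\|T\|$ is stated for
$\rho(T)$, and the proof is written out for even $n_1$ and $n_2$. The two
quantities agree if $\nu$ is even or $a_1=a_2$. Otherwise the printed value is an
upper bound for $\rho(T)$, which is strict when $a_1a_2\ne0$.

\begin{example}
Let $G_1=\frac12I$, $G_2=\frac18I$, $n_1=1$ and $n_2=0$. Then $\|G\|=\frac12$, so
$A$ is bijective. We have $T=GQ$ and $T^2=\frac1{16}Q$. Hence $\rho(T)=\frac14$,
whereas the printed formula gives $\frac12$.
\end{example}

\section{Conclusions}\label{sec:concl}
The convergence theorem of Ciaramella and Vanzan follows from two facts: a
projection whose kernel contains the coarse space is unaffected by the coarse
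correction, and nilpotency on that kernel means $T^q=T^qQ$. If the projection
commutes with the smoother, these facts compare the powers of $T$ with those of
$G^\nu Q$ in both directions. The same projection gives the finite-dimensional,
perturbation and two-subdomain theorems, the last two with one corrected clause
each.

\end{document}
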